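# No Regret as an Instrument in Empirical Pricing Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

When sellers see demand shocks that the econometrician does not, equilibrium prices and sales need not identify demand. We show that learning without regret can restore identification. Sellers choose prices from an interval in a stationary market. They observe a finite Markov state and finite private signals, and use arbitrary algorithms that are not given the demand parameters. The econometrician sees one path of prices and sales and has no instrument. Our results hold for every profile of algorithms and almost every demand environment. Suppose demand is linear and obeys the law of demand, equilibrium is interior, and there are at least two states and two signals per seller. Then no external regret point identifies all own- and cross-price effects, marginal costs, and the joint distribution of sellers' types. With logit demand and market shares of at most 10%, no internal regret point identifies the price coefficient. We give a strongly consistent estimator of the slopes that uses no knowledge of the algorithms. In the linear game, if cumulative regret is at most $N^{1/2+o(1)}$, its error is $N^{-1/4+o(1)}$. Access to the sellers' code and private information cannot improve this exponent.

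**Keywords:** Empirical Games; No Regret; Demand Estimation; Price Endogeneity; Point Identification; Algorithmic Pricing.

**JEL Classification:** C26; C57; C73; L13.

## 1 Introduction

Weakening a behavioral assumption normally costs identifying power. Lomys, Magnolfi and Roncoroni (2020, hereafter LMR) replace equilibrium with asymptotic no regret and obtain bounds on a game's primitives. They retain the long-run distribution of play and discard the process of learning. In their pricing application, demand is taken as given and the bounds concern marginal costs. They close by asking how much more regret minimization can identify.

We show that it can identify what equilibrium cannot: demand itself. The obstacle to estimating demand has been understood since Working (1927). Prices respond to demand shocks, so the analyst needs some other source of price variation. We prove that, in standard pricing games, sellers who learn without regret cannot avoid supplying one.

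The reason is as follows. When costs and demand shocks may be arbitrarily related, equilibrium prices are uninformative about demand slopes even to the sellers. What they know after $N$ periods is limited by $D_N$, the cumulative squared distance of their prices from equilibrium. They therefore cannot locate equilibrium prices more precisely than about $D_N^{-1/2}$. No regret forces $D_N=o(N)$, so average prices must settle more slowly than $N^{-1/2}$. Stationary shocks average out at rate $N^{-1/2}$. A wrong slope leaves some price in the demand residual, and that residual settles too slowly.

We turn this reasoning into three results.

1. Theorem 1 limits how precisely any statistic of the history can locate the equilibrium, uniformly over algorithms.
2. Theorems 2 and 3 point identify linear demand and small-share logit demand from one path, however slowly average regret vanishes. With linear demand and nontrivial states and signals, costs and the distribution of types are identified too.
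3. Theorem 4 shows that, with linear demand and regret at most $N^{1/2+o(1)}$, an outsider learns the slopes with the best exponent available to an insider.

The algorithms may be unknown, heterogeneous, coordinated, or designed to mislead the analyst. The conclusions hold outside a Lebesgue-null set of demand environments that depends on the algorithms. This exception is necessary, since an algorithm can be hard-wired with the equilibrium of one environment.

Our setting differs from LMR's. We observe sales as well as prices. Prices are continuous, and we study games in which no-regret play converges. Except in Section 6.2, sellers observe the persistent state.

**Related Literature.** Regret-based econometrics begins with Nekipelov, Syrgkanis and Tardos (2015). Lomys and Magnolfi (2024) develop LMR's approach into inference based on Bayes coarse correlated equilibrium, and Hartline (2026) surveys the area. This work infers values or costs given the consequences of alternative actions. We identify those consequences. In bandit problems, Guo et al. (2022) recover rewards from known algorithms, and Petriconi, Menet and Vernade (2026) recover beliefs within a family of algorithms. Abdel Sadek et al. (2026) show that the actions of an unrestricted no-regret learner may reveal little beyond its best action.

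Demand is usually identified by instruments (Berry and Haile (2021)), or alternatively by cost data (Byrne et al. (2022)) or covariance restrictions (MacKay and Miller (2025)). Athey, Imbens and Ji (2026) exploit logged output of stochastic algorithms. Our estimator descends from the idea that a stable equation is identified by instability elsewhere in the system: see Wald (1940), Rigobon (2003), Magnusson and Mavroeidis (2014), and Pfister, Bühlmann and Peters (2019). There, sufficient instability is an assumption. Chevillon, Massmann and Mavroeidis (2010) study identification under specified learning rules. Our contribution is to derive the rank condition from no regret, for all algorithms.

The idea of an uninformative price goes back to Rothschild (1974) and McLennan (1984). It underlies the $\sqrt N$ regret lower bounds of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Those bounds concern expected loss and do not provide variation that an outsider can use. Our proof of Theorem 1 adapts the integration by parts behind the van Trees inequality (Gill and Levit (1995)). Our null sets play the role of Le Cam's (1953) superefficiency sets.

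**Road Map.** Section 2 sets up the linear game. Section 3 compares equilibrium with no-regret dynamics. Section 4 proves identification, and Section 5 treats logit demand. Section 6 gives rates and extensions, and Section 7 concludes. Appendix A exhibits algorithms that meet our hypotheses. Appendix B contains the remaining proofs.

## 2 Model

### 2.1 Basic Setup

**One-Shot Game.** There are $I$ sellers. All observe a state $\theta$ in a finite set $\Theta$, with full-support distribution $\psi$. Seller $i$ also observes a private signal $t_i$ in a finite set $T_i$. The signal profile $t$ has a full-support distribution $\pi(\cdot\mid\theta)$. We call $x=(\theta,t)\in X$ the *context* and $x_i=(\theta,t_i)$ the *type* of seller $i$. We write $\psi(x)=\psi(\theta)\pi(t\mid\theta)$.

Seller $i$ has marginal cost $c_i(x_i)$ and chooses $p_i$ in a compact interval $P$. Sales $y\in\mathbb R^I$ and payoffs are

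$$
y=\xi-Bp,\qquad \xi=m(x)+\eta,\qquad u_i=(p_i-c_i(x_i))\,y_i. \tag{1}
$$

The function $m:X\to\mathbb R^I$ is unrestricted, so anything that shifts costs may also shift demand. The noise $\eta$ is independent of $x$, has mean zero, and has moments of all orders. Its density $g$ is continuously differentiable, with $J:=\int|\nabla g|^2/g<\infty$.

The *environment* is $e=(B,m)$. We impose the law of demand: $B+B^\top$ is positive definite.

Let $\mathcal S\subset L^2(\psi;\mathbb R^I)$ consist of the maps whose $i$th coordinate depends only on $x_i$. The orthogonal projection onto $\mathcal S$ is $(\Pi f)_i=\mathbb E[f_i\mid x_i]$. With $\Lambda$ the diagonal part of $B$, the first-order conditions for $p\in\mathcal S$ are

$$
\mathcal Lp=\Pi m+\Lambda c,\qquad \mathcal L:=\Pi B+\Lambda. \tag{2}
$$

Since $\langle p,\mathcal Lp\rangle>0$ for $p\ne0$, there is a unique solution $p_e$, smooth in $e$. Let $\mathcal E$ be the open set of environments for which $p_e$ takes values in the interior of $P^I$. By concavity, $p_e$ is then a Bayes Nash equilibrium.

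**Repeated Game.** The game is played in periods $n=1,2,\dots$

**Assumption 1.**

*(i) The states $(\theta^n)_{n\ge0}$ form an irreducible Markov chain with transition matrix $\Psi$ and stationary distribution $\psi$. Given the states, the pairs $(t^n,\eta^n)$ are independent draws from $\pi(\cdot\mid\theta^n)\otimes g$.*

*(ii) A random seed $\zeta$ is independent of these variables. The history after $n$ periods is $H_n=(\zeta,x^1,y^1,\dots,x^n,y^n)$.*

*(iii) Seller $i$ posts $p_i^n=\sigma_i^n(x_i^n)$, where the pricing rule $\sigma_i^n$ is a measurable function of $H_{n-1}$. These functions, called the algorithms, and the law of $\zeta$ do not depend on $e$.*

**Remark 1.** Part (iii) says that demand must be learned. Algorithms may depend on every other primitive. They may use only their own signals and payoffs, as in LMR, or they may share all past information and randomness.

Fix the algorithms and all primitives other than $e$. Let $\mu$ be the product of Lebesgue measure on $\mathcal E$ and the law of the seed and the shocks. *Almost everywhere* refers to $\mu$; it means almost surely for almost every $e$. Such a statement has probability one under every prior on $e$ with a density, however concentrated.

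### 2.2 Regrets

For $\phi:P\to P$, define

$$
R_i(\phi,x_i,N)=\sum_{n\le N}\mathbf 1\{x_i^n=x_i\}\big[u_i(\phi(p_i^n),p_{-i}^n;x^n,\eta^n)-u_i(p^n;x^n,\eta^n)\big].
$$

**Definition 1 (No Regret).** *Cumulative external regret is $R_N=\sum_{i,x_i}\max_{\phi\text{ constant}}R_i(\phi,x_i,N)^+$. A path has no external regret if $R_N=o(N)$. It has no internal regret if $\limsup_N R_i(\phi,x_i,N)/N\le0$ for all $i$, $x_i$ and continuous $\phi$.*

These are LMR's signal-by-signal notions with $\varepsilon=0$, adapted to continuous prices.

## 3 Equilibrium and No-Regret Dynamics

### 3.1 The Limit of Play

Write

$$
\delta^n=p^n-p_e(x^n),\qquad D_N=\sum_{n\le N}|\delta^n|^2.
$$

**Proposition 1.** *For every $e\in\mathcal E$ there are $\lambda,C>0$ such that, almost surely,*

$$
\lambda D_N-O(\sqrt N\log N)\le R_N\le CD_N+O(\sqrt N\log N).
$$

The proof, in Appendix B.1, is a standard monotonicity argument (compare Even-Dar, Mansour and Nadav (2009)). Thus no-regret play approaches equilibrium. The equilibrium itself does not reveal slopes or markups.

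**Proposition 2.** *Fix $e\in\mathcal E$. For every $B'$ obeying the law of demand, there are $m'$ and $c'$ under which equilibrium play generates the same process of prices and sales.*

*Proof.* Set $m'=m+(B'-B)p_e$ and $c_i'=p_{e,i}-(B_{ii}/B_{ii}')(p_{e,i}-c_i)$. Sales at $p_e$ are unchanged. So are the first-order conditions $\mathbb E[y_i\mid x_i]=B_{ii}(p_i-c_i)$. ∎

Identification must therefore come from the approach to the limit.

### 3.2 Slow Convergence of No-Regret Dynamics

**Definition 2 (Pivots).** *For a matrix $A$, the pivot $A$ at $e$ is the direction $(\dot B,\dot m)=(A,Ap_e)$. A smooth map $F:\mathcal E\to\mathbb R^b$ is exposed at $e$ if its derivatives along the pivots at $e$ span $\mathbb R^b$.*

A pivot rotates demand around the equilibrium in each context. To first order, it changes sales in period $n$ by $-A\delta^n$. It can be detected only through departures from equilibrium, yet it moves the equilibrium.

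**Lemma 1.** *At almost every $e$, the mean price vector $\bar p(e):=\mathbb E[p_e(x)]$ is exposed. So is each contrast $p_{e,i}(x_i)-p_{e,i}(x_i')$ with $x_i\ne x_i'$.*

*Proof.* Differentiating (2) along the pivot $A$ gives

$$
\mathcal L\dot p=-\operatorname{diag}(A)(p_e-c).
$$

Taking expectations yields $(B+\Lambda)\mathbb E\dot p=-\operatorname{diag}(A)\,\mathbb E(p_e-c)$. Hence $\bar p$ is exposed if no mean markup is zero. For fixed $B$, the map $m\mapsto p_e-c$ is affine and onto $\mathcal S$, so this holds for almost every $m$.

When $A$ is the identity, $m\mapsto\dot p$ is also affine and onto $\mathcal S$. Each contrast of $\dot p$ is therefore nonzero for almost every $m$. ∎

The next theorem says that the history cannot locate an exposed quantity precisely, even along a direction chosen after seeing the data.

**Theorem 1 (Limits to Learning).** *Let $F$ be exposed throughout a compact set $\mathcal C\subset\mathcal E$. There is a constant $\Gamma$, independent of the algorithms, with the following property. For every $N$, $D\ge\sqrt N$ and $r>0$, and every unit vector $v$ and scalar $s$ that are measurable functions of $H_N$,*

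$$
\mu\big(e\in\mathcal C,\ D_N\le D,\ |v\cdot F(e)-s|\le r\big)\le\Gamma r\sqrt D. \tag{3}
$$

*Proof.* On a neighborhood of $\mathcal C$, choose smooth matrices $A_1(e),\dots,A_b(e)$ such that the derivative of $F$ along $Z_j(e)=(A_j(e),A_j(e)p_e)$ is the $j$th unit vector. The Moore–Penrose right inverse provides such a choice. Let $\beta\ge0$ be smooth, compactly supported in that neighborhood, and equal to one on $\mathcal C$. Constants below depend only on these objects, on $e\mapsto p_e$, and on $J$.

Let $\varrho$ be the product of the law of $(\zeta,x^1,\dots,x^N)$ and Lebesgue measure for $(y^1,\dots,y^N)$. Prices are functions of $H_N$ that do not involve $e$. Thus $H_N$ has $\varrho$-density

$$
\ell_e(H_N)=\prod_{n\le N}g\big(y^n-m(x^n)+Bp^n\big).
$$

*Integration by parts.* Fix $H_N$ and set $\chi(e)=\min\{1,(2-\sqrt{D_N/D})^+\}$. This cutoff equals one if $D_N\le D$ and vanishes if $D_N\ge4D$. Since $\sqrt{D_N}$ is the Euclidean norm of $(p^n-p_e(x^n))_{n\le N}$, the cutoff is locally Lipschitz. On the support of $\beta$, it satisfies $|\nabla\chi|\le C\sqrt{N/D}$.

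Let $\tau(e)$ be $v\cdot F(e)-s$ truncated to $[-r,r]$, and let $Z=\sum_jv_jZ_j$. Then $Z\cdot\nabla\tau=\mathbf 1\{|v\cdot F-s|\le r\}$ for almost every $e$. Therefore

$$
\int\mathbf 1\{|v\cdot F-s|\le r\}\,\beta\chi\ell_e\,de
=-\int\tau\operatorname{div}(\beta\chi\ell_eZ)\,de
\le r\sum_j\int\big|\operatorname{div}(\beta\chi\ell_eZ_j)\big|\,de. \tag{4}
$$

Each divergence vanishes off the support of $\beta$, and its absolute value is at most

$$
C\big(1+\sqrt{N/D}\big)\ell_e+C\chi\,|Z_j\cdot\nabla\ell_e|.
$$

*The score.* Where $\ell_e=0$, its gradient vanishes. Elsewhere,

$$
\frac{Z_j\cdot\nabla\ell_e}{\ell_e}=\sum_{n\le N}\frac{\nabla g}{g}(\eta^n)\cdot A_j\delta^n.
$$

When $\chi>0$, we can multiply the $n$th term by $\mathbf 1\{D_n\le4D\}$ without changing the sum. Both this indicator and $\delta^n$ are determined before $\eta^n$, and $\nabla g/g$ has mean zero. The modified sum is thus a martingale with second moment at most $4DJ\|A_j\|^2$. By Cauchy–Schwarz,

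$$
\int\chi\,|Z_j\cdot\nabla\ell_e|\,d\varrho\le C\sqrt D.
$$

Integrating (4) against $\varrho$ bounds the left side of (3) by $Cr(1+\sqrt{N/D}+\sqrt D)$. The last term dominates because $D\ge\sqrt N$. ∎

**Remark 2.** The proof does not use the payoffs or the finiteness of $X$. It applies to any finite-dimensional family of environments in which $p_e$ is smooth, with locally bounded derivatives uniformly in $x$, provided that we use only pivots lying in the family.

## 4 From Slow Convergence to the Data

**Empirical Model.** The econometrician's information is as follows.

**Assumption 2.** *The econometrician observes one path $(p^n,y^n)_{n\ge1}$. For estimation, she knows a compact set $\mathcal B$ containing $B$ and an integer $d\ge|X|$. She knows the form of (1), but none of the other primitives, the contexts, or the algorithms.*

**Restrictions on Parameters.** For a real sequence $z=(z^n)$, let $\bar z_k$ be the average of its first $2^k$ terms, and let $\bar z_\infty=\lim_k\bar z_k$. For $K\in\mathbb N\cup\{\infty\}$, define

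$$
V_K(z)^2=\sup_{L\in\mathbb N,\ L\le K}\ \frac1L\sum_{k=1}^L2^k(\bar z_k-\bar z_K)^2.
$$

Set $V_\infty(z)=\infty$ if the limit does not exist.

**Definition 3 (Calm Sequence).** *A sequence $z$ is calm if $V_\infty(z)<\infty$.*

Calmness is a pathwise form of convergence at rate $N^{-1/2}$. Each $V_K$ is a seminorm where finite, so calm sequences form a vector space. Martingales below refer to the filtration generated by the seed and the shocks.

**Lemma 2.** *(i) $V_K\le3V_\infty$. (ii) A martingale difference sequence with uniformly bounded conditional fourth moments is almost surely calm. (iii) So is $f(x^n,\eta^n)$, if $|f|$ is bounded by a polynomial in $|\eta|$.*

The proof is in Appendix B.2. Sequences that converge to an exposed quantity behave differently.

**Lemma 3.** *Let $F:\mathcal E\to\mathbb R$ be exposed at almost every $e$, and let $z^n$ be a function of $H_n$. Almost everywhere on $\{D_N=o(N),\ \bar z_\infty=F(e)\}$, the sequence $z$ is not calm.*

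*Proof.* The set on which $F$ is exposed is open, so it suffices to consider $e$ in a compact subset of it. Let $G$ be the event in the statement, restricted in this way. Then $\mu(G)<\infty$.

Fix $M>0$ and let $G_k=G\cap\{2^{k/2}|\bar z_k-F(e)|\le M\}$. For $\epsilon>0$ and large $N=2^k$, Theorem 1 gives

$$
\mu(G_k)\le\mu(G\cap\{D_N>\epsilon N\})+\Gamma M\sqrt\epsilon.
$$

The first term tends to zero and $\epsilon$ is arbitrary, so $\mu(G_k)\to0$.

A point of $G$ with $V_\infty(z)^2\le M^2/2$ belongs to at least half of $G_1,\dots,G_L$, for every $L$. The set of such points has measure at most $(2/L)\sum_{k\le L}\mu(G_k)$, which tends to zero. Take the union over integers $M$. ∎

**Recovering the Parameters.** With $N=2^K$ observations, choose the slopes whose residuals settle fastest:

$$
\hat B_K\in\arg\min_{B'\in\mathcal B}Q_K(B'),\qquad
Q_K(B')=\sum_{1\le|a|\le d}V_K\big((y+B'p)^a\big). \tag{5}
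$$

Here $a$ ranges over multi-indices, so $(y+B'p)^a$ is a monomial in the residual vector.

**Theorem 2 (Point Identification).** *Let Assumptions 1 and 2 hold. Suppose that $I=1$, or that $|\Theta|\ge2$ and $|T_i|\ge2$ for every $i$. For any algorithms, the following hold almost everywhere on paths with no external regret.*

*(i) $B$ is the only matrix $B'$ for which every polynomial of degree at most $d$ in $y^n+B'p^n$ is calm.*

*(ii) $\hat B_K\to B$.*

Since part (i) holds for all $d\ge|X|$, identification does not require a known bound on $|X|$.

The main difficulty arises with several sellers. Lemma 3 shows that no *fixed* nonzero linear combination of prices is calm. But a competing slope may depend on the whole path, and the algorithms might steer prices toward a hyperplane determined only in the limit. Private signals reduce this continuum of possibilities to finitely many.

*Proof.* Call two contexts $x,x'$ an *$i$-pair* if they differ only in $t_i$. Associate with the pair the function

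$$
h=\mathbf 1_{\{x\}}/\psi(x)-\mathbf 1_{\{x'\}}/\psi(x').
$$

*Null sets.* By Proposition 1, we may assume $D_N=o(N)$. Outside a $\mu$-null set, all of the following hold.

(a) Every polynomial in $\xi^n$ is calm. This follows from Lemma 2(iii), applied to the countably many monomials.

(b) For every $j$ and every polynomial $f$, the sequence $p_j^n\,[f(\xi^n)-\mathbb E_\eta f(m(x^n)+\eta)]$ is calm. For monomials, these are martingale differences covered by Lemma 2(ii).

(c) For every $i$-pair and $j\ne i$, the sequence $h(x^n)p_j^n$ is calm. Indeed, both contexts have the same state $\theta$ and the same type $x_j$. The conditional mean given the past is therefore

$$
\sigma_j^n(x_j)\,\Psi(\theta^{n-1},\theta)\big(1/\psi(\theta)-1/\psi(\theta)\big)=0.
$$

(d) The sequence $p_1^n$ is not calm, and neither is $h(x^n)p_i^n$ for any $i$-pair. Their averages converge to $\bar p_1(e)$ and $p_{e,i}(x_i)-p_{e,i}(x_i')$, so Lemmas 1 and 3 apply.

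(e) For every forest on $X$ with $I$ edges, the differences $m(x)-m(x')$ along its edges are linearly independent. These differences can be chosen freely, so their determinant is a nonzero polynomial in $m$.

By (a), $B$ has the property in part (i). Suppose that $B'\ne B$ also has it. Write $\Delta=B'-B$, so that the competing residual is $\xi'=\xi+\Delta p$.

*Invertible $\Delta$.* The coordinates of $\Delta p^n=\xi'^n-\xi^n$ are calm. Hence $p_1^n$ is calm, contradicting (d). This settles part (i) when $I=1$.

*Singular $\Delta$.* Choose $w\ne0$ with $w^\top\Delta=0$, so that $w\cdot\xi'=w\cdot\xi$. Let $v$ be a nonzero row of $\Delta$, say row $r$, and choose $i$ with $v_i\ne0$.

Partition $X$ by the value of $w\cdot m(x)$, and call a context *isolated* if its cell is a singleton. Spanning trees of the cells form a forest whose edge differences are orthogonal to $w$. By (e), this forest has at most $I-1$ edges. At most $2(I-1)$ contexts are therefore not isolated.

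There are at least $|\Theta|\prod_{j\ne i}|T_j|\ge2^I>2(I-1)$ disjoint $i$-pairs. One of them thus consists of two isolated contexts. Let $h$ be its function.

The function $h$ is constant on cells. By interpolation, it is a polynomial in $w\cdot m(x)$ of degree at most $|X|-1$. The map $\phi\mapsto\mathbb E\phi(\cdot+w\cdot\eta)$ preserves leading terms, so it is a bijection on polynomials of degree at most $|X|-1$. Hence some such polynomial $\phi$ satisfies

$$
\mathbb E_\eta\,\phi\big(w\cdot(m(x)+\eta)\big)=h(x)\quad\text{for all }x\in X.
$$

Now

$$
(v\cdot p^n)\,\phi(w\cdot\xi^n)=\xi_r'^n\,\phi(w\cdot\xi'^n)-\xi_r^n\,\phi(w\cdot\xi^n).
$$

The right side is calm, by the hypothesis on $B'$ and by (a). By (b), the sequence $(v\cdot p^n)h(x^n)$ is calm. By (c), so is $v_i\,p_i^nh(x^n)$. This contradicts (d) and proves part (i).

*Consistency.* By Lemma 2(i) and (a),

$$
Q_K(\hat B_K)\le Q_K(B)\le3Q_\infty(B)<\infty. \tag{6}
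$$

Let $\hat B_K\to B'$ along a subsequence. Fix a multi-index $a$ with $1\le|a|\le d$, and set $z(B'')=(y+B''p)^a$. Each average $\bar z_k(B'')$ is a polynomial in $B''$. Its coefficients converge as $k\to\infty$, because $D_N=o(N)$, prices are bounded, and $\eta$ has all moments. For each fixed $L$, passing to the limit in (6) gives

$$
\frac1L\sum_{k\le L}2^k\big(\bar z_k(B')-\bar z_\infty(B')\big)^2\le9Q_\infty(B)^2.
$$

Thus $z(B')$ is calm for every such $a$, and part (i) implies $B'=B$. ∎

**Corollary 1 (Recovering the Game).** *Under the hypotheses of Theorem 2, almost everywhere on paths with no external regret, the data determine $B$, $m$, $g$, the costs, and the joint distribution of types, up to the labeling of types.*

*Proof.* The empirical distribution of $(p^n,y^n)$ converges weakly to the law of $(p_e(x),\,m(x)-Bp_e(x)+\eta)$. Since $m\mapsto p_e$ is affine and onto, distinct types of a seller charge distinct prices for almost every $e$. Label each type by its price. The limit law then gives the distribution of types and $g$, as well as

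$$
m=\mathbb E[y\mid p]+Bp,\qquad c_i=p_i-\mathbb E[y_i\mid p_i]/B_{ii}.\qquad∎
$$

**Remark 3.** The null set cannot be removed. Algorithms that always play $p_{e_0}$ have no regret at $e_0$, and Proposition 2 applies to their data. Assuming equilibrium from the first period places the data in this exceptional set.

## 5 Application to Logit Pricing

LMR's application has logit demand and privately known costs. We add unobserved demand shocks and let the price coefficient be unknown. Keep Assumption 1 and set

$$
y=\xi-\alpha p,\qquad q_i=\frac{\exp y_i}{1+\sum_j\exp y_j},\qquad u_i=(p_i-c_i(x_i))\,q_i.
$$

Market shares reveal $y_i=\log q_i-\log(1-\sum_jq_j)$, as in Berry (1994).

**Assumption 3.** *The noise is bounded, and $e=(\alpha,m)$ ranges over an open set $\mathcal E$ on which:*

*(i) $\alpha>0$, and $[c_i+1/\alpha,\ c_i+10/(9\alpha)]$ lies in the interior of $P$ for every type;*

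*(ii) $q_i\le1/10$ for every seller, all feasible prices, and all shocks.*

**Theorem 3 (Logit Demand).** *Let Assumptions 1 and 3 hold. Compute (5) with $d=1$ over a compact set of scalar slopes containing $\alpha$. For any algorithms, $\hat\alpha_K\to\alpha$ almost everywhere on paths with no internal regret.*

The proof is in Appendix B.3. It allows any finite numbers of states and signals. The estimator solves a one-dimensional convex problem, whatever the number of sellers. When distinct types charge distinct equilibrium prices, the first-order condition (11) also recovers their costs.

## 6 Additional Results and Discussion

### 6.1 How Long to Identification?

Return to the linear game. Regret of order $\sqrt N$ is the minimax benchmark already for a monopolist (Keskin and Zeevi (2014)). Appendix A attains it in our game up to a factor $N^{o(1)}$. At this rate, the sellers have no advantage over the econometrician in the exponent at which they learn the slopes.

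**Theorem 4 (Optimal Rate).** *Let Assumption 1 hold, with any finite numbers of states and signals. Compute (5) with any $d\ge1$ and any compact $\mathcal B$ containing $B$. Let $\tilde B_K$ be any estimator based on the full history $H_N$, where $N=2^K$. For any algorithms, almost everywhere on paths with $R_N\le N^{1/2+o(1)}$,*

$$
\|\hat B_K-B\|\le N^{-1/4+o(1)}\qquad\text{and}\qquad\|\tilde B_K-B\|\ge N^{-1/4-o(1)}.
$$

*Proof.* By Proposition 1, $D_N\le N^{1/2+o(1)}$. Fix a small rational $\epsilon>0$ and restrict $e$ to a compact set on which $\bar p$ is exposed. Apply Theorem 1 at time $2^k$, with

$$
D=2^{(1/2+\epsilon)k},\qquad r=2^{-(1/4+\epsilon)k}.
$$

The resulting bound is $\Gamma2^{-\epsilon k/2}$. It remains summable after multiplication by any polynomial in $k$.

*Lower bound.* The map $F(e)=B_{11}$ is exposed everywhere. By the Borel–Cantelli lemma, $|\tilde B_{K,11}-B_{11}|>N^{-1/4-\epsilon}$ eventually.

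*Upper bound.* For each nonempty set $U$ of at most $I$ indices, choose measurably a hyperplane containing the price averages $\bar p_j$, $j\in U$. At most $k^{I-1}$ such sets have $\max U=k$. By Borel–Cantelli with $F=\bar p$, whenever $\max U$ is large,

$$
\operatorname{dist}\big(\bar p(e),\ \operatorname{aff}\{\bar p_j:j\in U\}\big)\ge2^{-(1/4+\epsilon)\max U}. \tag{7}
$$

By Cauchy–Schwarz and Lemma 2(iii), for large $k$,

$$
|\bar p_k-\bar p(e)|\le\sqrt{D_{2^k}/2^k}+O(\sqrt k\,2^{-k/2})\le2^{-(1/4-\epsilon)k}. \tag{8}
$$

Set $k_j=K-(I-j)\lceil10\epsilon K\rceil$ for $j=0,\dots,I$. The ratio of the bound in (8) at $k_j$ to the bound in (7) at $k_{j-1}$ is at most $2^{-\epsilon K/2}$. For large $K$ and $j\ge1$, the point $\bar p_{k_j}$ is therefore at distance at least $\frac12N^{-1/4-\epsilon}$ from the affine hull of its predecessors.

Let $W$ have columns $\bar p_{k_j}-\bar p_K$ for $j<I$. Then $|\det W|$ is the product of those $I$ distances. Also, $\|W\|\le N^{-1/4+O(\epsilon)}$ by (8). Hence

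$$
\|W^{-1}\|\le\frac{\|W\|^{I-1}}{|\det W|}\le N^{1/4+O(\epsilon)}, \tag{9}
$$

where the constants in $O(\epsilon)$ depend only on $I$.

Let $v$ be a row of $\hat B_K-B$. By (6), $V_K(v\cdot p)\le Q_K(\hat B_K)+Q_K(B)=O(1)$. Thus $|v\cdot(\bar p_k-\bar p_K)|=O(\sqrt K\,2^{-k/2})$ for $k\le K$, which gives $|v^\top W|\le N^{-1/2+O(\epsilon)}$. By (9), $|v|\le N^{-1/4+O(\epsilon)}$. Let $\epsilon\downarrow0$ in both bounds. ∎

### 6.2 Hidden States and Continuous Signals

The mechanism does not depend on discrete signals or on an observed state. Let signals lie in arbitrary measurable spaces, and let seller $i$ observe only $t_i$ before pricing. Suppose that

$$
u_i=(p_i-c_i(t_i))\exp y_i,\qquad y=m_0(x)+a+Mc(t)+\eta-Bp,
$$

with $m_0$, $c$ and $\eta$ bounded. The environment $e=(B,a,M)$ ranges over an open set on which $B_{ii}>0$ and $p_{e,i}:=c_i+1/B_{ii}$ is feasible. Let $R_N$ be total regret against feasible constant-markup rules.

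**Proposition 3.** *In this game, the conclusion of Theorem 4 holds. If instead $B=\alpha B_0$ for a known invertible $B_0$, then (5) with $d=1$, restricted to this family, is consistent almost everywhere on paths with $R_N=o(N)$.*

*Proof.* The function $z\mapsto ze^{-B_{ii}z}$ has a unique, nondegenerate maximum at $1/B_{ii}$. By boundedness, posting $p_i^n$ rather than $p_{e,i}$ loses at least $\lambda(\delta_i^n)^2$ in every period, for some $\lambda>0$. Thus $\lambda D_N\le R_N$.

Since $Ap_e$ is affine in $c$, pivots lie in the family and Remark 2 applies. The pivot $A$ moves $\bar p_i$ by $-A_{ii}/B_{ii}^2$. Hence $\bar p$ is exposed in the first case, and $\bar p_1$ in the second. Lemma 2 needs only $\Theta$ to be finite. The proof of Theorem 4 now gives the first claim. The invertible case and the consistency step of Theorem 2 give the second. ∎

### 6.3 Unrestricted Functional Form

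Linearity can be dropped if play converges quickly. In the setting of Section 2, replace the sales equation by

$$
y=G_e(p,x)+\eta,\qquad G_e(p,x)=f(p,x)+m(x)-B(x)p.
$$

Here $f$ is any fixed smooth function, unknown to the econometrician, and $e=(B(x),m(x))_{x\in X}$. Let $e$ range over an open set on which $p_e$ is a smooth selection of interior equilibria. Assume that the first-order conditions have a nonsingular Jacobian at $p_e$, and that every type has positive expected sales. Unlike our earlier results, the next one assumes convergence rather than deriving it from regret.

**Proposition 4.** *For any algorithms, almost everywhere on paths with $D_N\le N^{1/2+o(1)}$, the data determine all the demand Jacobians $\partial_pG_e(p_e(x),x)$ and all marginal costs, up to the labeling of types.*

*Proof.* Allow the pivot $A(x)$ to depend on the context. The proof of Theorem 1 is unchanged. Such a pivot shifts the first-order condition of type $x_i$ by

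$$
-(p_{e,i}-c_i)\,\mathbb E[A_{ii}(x)\mid x_i].
$$

Positive expected sales imply nonzero markups, so these shifts span $\mathcal S$. By nonsingularity, the whole profile $p_e$ is exposed. In particular, $e\mapsto p_e$ is a submersion, and distinct types charge distinct prices for almost every $e$.

Fix $x$, and average only over periods with context $x$. Then (7)–(9) hold with $p_e(x)$ in place of $\bar p(e)$. Build $Y$ from average sales as $W$ was built from average prices. The averaged Taylor remainder is $O(D_N/N)$, and the averaged noise is at most $N^{-1/2+o(1)}$. Therefore

$$
\|Y-\partial_pG_e(p_e(x),x)\,W\|\le N^{-1/2+O(\epsilon)}.
$$

The limiting price distribution reveals the points $p_e(x)$. Assigning each period to the nearest one misclassifies $O(D_N)$ periods. Since $\max_{n\le N}|y^n|\le N^{o(1)}$, the resulting observable matrices $\tilde Y,\tilde W$ differ from $Y,W$ by at most $N^{-1/2+O(\epsilon)}$. For small fixed $\epsilon$, (9) shows that $\tilde Y\tilde W^{-1}$ converges to the Jacobian. The first-order conditions then give the costs. ∎

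## 7 Concluding Remarks

Equilibrium analysis assumes that sellers know demand. No regret lets them learn it, and in the games studied here they cannot do so without revealing it. The evidence lies in the rate at which prices settle, which the limiting distribution of play discards.

The results have limits. They are asymptotic and not uniform over algorithms. They use stationarity of demand shocks in an essential way, so an unmodeled demand trend would invalidate the estimator. They do not cover finite price grids or games in which no-regret play keeps cycling. We also leave open the best estimation rate when regret grows like $N^\rho$ with $1/2<\rho<1$.

## A No-Regret Algorithms: Examples

### A.1 Payoff-Based Learning in the Linear Game

The following one-point gradient method (Spall (1997); Bravo, Leslie and Mertikopoulos (2018)) has $R_N\le N^{1/2+o(1)}$ almost surely at every $e\in\mathcal E$.

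Run a separate copy for each state $\theta$, and let $l$ count the visits to that state. Set $h_l=h_1l^{-1/4}$, with $h_1$ less than half the length of $P$. Let $P_l$ be $P$ shortened by $h_l$ at each end, and set $\gamma_l=\log(l+1)/l$.

Seller $i$ keeps a base price $z_i(t_i)\in P_l$ for each signal. She posts $z_i(t_i)+h_ls_i$, where $s_i$ is an independent fair sign. She then adds $\gamma_ls_iu_i/h_l$ to the base price she used and projects it onto $P_{l+1}$.

Payoffs are quadratic, so $s_iu_i/h_l$ is unbiased for her marginal payoff at $z$. Let $a_l=\mathbb E|z-p_e|^2$ for this copy. For large $l$, all equilibrium prices lie in $P_l$. Positive definiteness of $\mathcal L$ then gives, for some $\kappa>0$,

$$
a_{l+1}\le(1-\kappa\gamma_l)a_l+C\gamma_l^2/h_l^2\le(1-1/l)a_l+C'l^{-3/2}\log^2(l+1).
$$

Multiplying by $l$ and summing yields $a_l=O(l^{-1/2}\log^2l)$. Hence $\mathbb ED_N=O(\sqrt N\log^2N)$. Markov's inequality and Borel–Cantelli at dyadic times give $D_N\le N^{1/2+o(1)}$. Proposition 1 completes the argument.

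### A.2 Estimation and Play in the Logit Game

In periods that are perfect squares, let sellers post independent uniform prices. Least squares on those periods estimates $e$ strongly consistently. In other periods, let them play the equilibrium of the current estimate, or any prices if it lies outside $\mathcal E$. Since $p_e$ is continuous (Appendix B.3), $D_N=o(N)$. Internal regret then vanishes, because payoffs are continuous and $p_e$ is an equilibrium.

## B Proofs

### B.1 Proof of Proposition 1

Let

$$
\varepsilon_i^n=\xi_i^n-(Bp_e(x^n))_i-B_{ii}\big(p_{e,i}(x_i^n)-c_i(x_i^n)\big),\qquad b_i^n=\sum_{j\ne i}B_{ij}\delta_j^n.
$$

By (2) and Assumption 1, $\varepsilon_i^n$ has mean zero given the past and $x_i^n$. For each type, the sums of $\varepsilon_i^n$ and of $\delta_i^n\varepsilon_i^n$ over that type's periods are martingales whose increments have bounded variance. They are therefore $O(\sqrt N\log N)$ almost surely.

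The gain in period $n$ from posting $p_{e,i}(x_i^n)+z$ instead of $p_i^n$ is

$$
(z-\delta_i^n)(\varepsilon_i^n-b_i^n)-B_{ii}\big(z^2-(\delta_i^n)^2\big). \tag{10}
$$

At $z=0$, the sum over sellers is $\delta^n\cdot B\delta^n-\delta^n\cdot\varepsilon^n$. The law of demand gives the lower bound on $R_N$.

Completing the square in $z$ shows that (10) is at most $(z-\delta_i^n)\varepsilon_i^n+C|\delta^n|^2$. Since $z$ is bounded, this gives the upper bound. ∎

### B.2 Proof of Lemma 2

(i) We have $(\bar z_K-\bar z_\infty)^2\le K2^{-K}V_\infty(z)^2$. For $L\le K$, we also have $L^{-1}\sum_{k\le L}2^k\le2^{K+1}/K$. The triangle inequality gives $V_K\le(1+\sqrt2)V_\infty$.

(ii) Let $Y_0=z^1$ and $Y_k=2^{-k/2}\sum_{2^{k-1}<n\le2^k}z^n$. By Burkholder's inequality, the conditional fourth moments of the $Y_k$ are uniformly bounded. The martingale strong law, applied to $Y_k^2$ minus its conditional mean, gives $\sum_{k\le L}Y_k^2=O(L)$ almost surely. Moreover,

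$$
2^{k/2}\bar z_k=\sum_{j\le k}2^{-(k-j)/2}Y_j.
$$

Young's convolution inequality yields $\sum_{k\le L}2^k\bar z_k^2=O(L)$. Thus $\bar z_\infty=0$ and $z$ is calm.

(iii) Let $\bar f(\theta)=\mathbb E[f\mid\theta]$. By irreducibility, the Poisson equation $\bar f-\mathbb Ef=\varphi-\Psi\varphi$ has a solution. Then $f(x^n,\eta^n)-\mathbb Ef$ equals

$$
\big[f(x^n,\eta^n)-\bar f(\theta^n)\big]+\big[\varphi(\theta^n)-\Psi\varphi(\theta^{n-1})\big]+\big[\Psi\varphi(\theta^{n-1})-\Psi\varphi(\theta^n)\big].
$$

Part (ii) covers the first two terms. The third has bounded partial sums and is therefore calm. ∎

### B.3 Proof of Theorem 3

*Best replies.* Given any distribution of shocks and rivals' prices, let $\Phi_i=\mathbb Eq_i^2/\mathbb Eq_i\in(0,1/10]$. Marginal expected profit has the sign of $1-\alpha(p_i-c_i)(1-\Phi_i)$. By Assumption 3, every best reply is interior and satisfies

$$
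p_i=c_i+\frac1{\alpha(1-\Phi_i)}. \tag{11}
$$

Let the random vector $y$ move with velocity at most one in each coordinate. Then $\log q_i$ has velocity $\omega$ with $|\omega|\le2$. Writing $\tilde{\mathbb E}$ for expectation weighted by $q_i$, we have $\tilde{\mathbb E}q_i=\Phi_i$ and

$$
|\dot\Phi_i|=\big|\tilde{\mathbb E}[(2q_i-\Phi_i)\omega]\big|
\le2\big(\tilde{\mathbb E}q_i+\tilde{\mathbb E}|q_i-\Phi_i|\big)
\le2\left(\tfrac1{10}+\tfrac1{20}\right).
$$

Thus the right side of (11) is Lipschitz in prices, in the supremum norm, with constant $\kappa=(3/10)(10/9)^2=10/27$.

Conditioning on types, (11) defines a contraction on pure strategy profiles. Its fixed point $p_e$ is smooth by the implicit function theorem. It is an equilibrium: a best reply to $p_{e,-i}$ exists and solves (11), which has only one solution in own price.

*Convergence.* Let $\nu$ be a weak limit point of the empirical distributions of $(\sigma^n,\theta^n,t^n,\eta^n)$, which live on a compact space. Apply the martingale strong law to a countable dense set of continuous test functions. Almost surely, under every such $\nu$, the law of $(t,\eta)$ given $(\sigma,\theta)$ is $\pi(\cdot\mid\theta)\otimes g$. Consequently, given $x_i$, the price $p_i=\sigma_i(x_i)$ carries no information about $(t_{-i},\eta)$.

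On a path with no internal regret, no continuous replacement $\phi$ is profitable under $\nu$. By approximation, no measurable replacement is profitable. Hence $p_i$ is $\nu$-almost surely a best reply conditional on $(x_i,p_i)$, and it satisfies (11) under that conditional law.

Let $\bar\delta$ be the $\nu$-essential supremum of $|p-p_e(x)|_\infty$. Comparing (11) at $p$ and at $p_e$ gives $\bar\delta\le\kappa\bar\delta$, so $\bar\delta=0$. This holds for every limit point, and therefore $D_N=o(N)$.

*Exposure.* Along the pivot $(\dot\alpha,\dot m)=(1,p_e)$, equilibrium outcomes move by $\dot y=-\alpha\dot p$. Differentiating (11) gives

$$
\left|\dot p_i+\frac1{\alpha^2(1-\Phi_i)}\right|\le\kappa|\dot p|_\infty.
$$

It follows that $\alpha^2|\dot p|_\infty\le\frac{10/9}{1-\kappa}=\frac{30}{17}$. Then $\alpha^2\dot p_i\le-1+\frac{10}{27}\cdot\frac{30}{17}<0$ for every type. Thus $\bar p_1$ is exposed everywhere.

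*Identification.* By Remark 2 and Lemma 3, $p_1^n$ is not calm, almost everywhere on the paths considered. By Lemma 2, the coordinates of $\xi^n$ are calm. Hence $y_1^n+\alpha'p_1^n$ is calm only if $\alpha'=\alpha$. The consistency step of Theorem 2 completes the proof. ∎
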